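\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bR}{\mathbb{R}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{\Large\bf Box--Cox Transformations Determine the Selection Threshold for Skewed Heteroscedastic Response with an Unspecified Median Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that power transformations determine which effects on a median can be selected when the median function is too complex to estimate. The response is positive, and there are $p$ binary predictors with known conditional probabilities bounded away from zero. The median depends on $s$ predictors and is otherwise restricted only by moment bounds. The law of the multiplicative error varies with the predictors within a given class with bounded moments. The exact threshold for an effect of constant sign on the log median is twice the infimum, over the permitted Box--Cox powers, of the range of the log power mean over this class. Above it, $O(\log p)$ observations suffice. Below it, there are moment bounds under which every method, Bayesian or otherwise, needs a sample size exponential in $s$. The threshold is therefore zero exactly when the error class can be approximated arbitrarily well by transform-both-sides models. We also obtain the threshold when the class has an unknown parameter, such as the power itself. For rich convex error classes, a formula of the same kind holds for log-linear medians with Gaussian controls when $s\log p\gg n\log n$, $s^3\le p$ and $\log p=n^{o(1)}$.
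\end{abstract}

\section{Introduction}\label{sec:intro}

In studies of medical cost, many predictors change the spread or the skewness of the response, and the investigator wants to know which of them change its median. \citet{wang2016} approached this problem with the transform-both-sides model \citep{carroll1984,lin2012}, in which a power transformation \citep{box1964,bickel1981} turns the median into a mean. They stated a selection consistency theorem for a linear median, a known power and $p\le n$, and their simulations favoured the transformation over penalized quantile regression. Their work raises a basic question. How much must be assumed about skewness and heteroscedasticity before the predictors of the median can be selected, and is a power transformation anything more than one convenient assumption among many?

Existing theory mostly concerns regression functions that are simple enough to be estimated. This is the setting of penalized quantile regression \citep{belloni2011,wangwuli2012}, of heteroscedastic mean regression \citep{hermann2020}, and of Bayesian selection with flexible errors \citep{rossell2018,chae2019,jeong2021}. Without such structure, nonparametric selection can need a sample size exponential in the number of active predictors \citep{comminges2012}, and conditional independence cannot be tested in general \citep{shah2020,sutherland2026}. A known distribution of the predictors removes some of these difficulties. Effects on the mean can then be estimated without estimating the regression function \citep{robins1997}, and conditional independence can be tested exactly \citep{candes2018}. However, a predictor that changes only the skewness can change the mean, and it always violates conditional independence. Neither approach selects for the median.

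We answer the question for a known binary design and an unspecified median function. For any class of multiplicative error laws with bounded moments, Theorem~\ref{thm:1} gives the exact effect size that separates a sample size logarithmic in $p$ from one exponential in the number of active predictors. No transformation appears in the formulation of the problem, yet the answer is an optimization over the Box--Cox family. Comparing Box--Cox transformed group means attains the threshold, and no other method improves on it. Theorem~\ref{thm:2} gives the corresponding threshold for a log-linear median with too many coefficients to estimate, under a richness condition on the error class. Theorem~\ref{thm:3} shows, for any dominated family of response laws and any bounded measure of centre, that some transformation is needed even to recover the signs of small effects.

The main step is Lemma~\ref{lem:1}. It says that a shift which no power mean can rule out can be reproduced exactly by changing the error laws. The closest earlier results come from economic theory. Building on \citet{pomatto2020}, \citet{mu2024} proved that if one bounded random variable exceeds another in every exponential mean, including the minimum and the maximum, then adding suitable independent noise makes the first stochastically larger. We adapt their smoothing argument. Our lemma allows unbounded laws and a different pair of laws for each power, and it replaces dominance by the equality in distribution that a statistical lower bound needs. It is classical that the power means are the only scale equivariant transformed means \citep{hardy1952}. That characterization compares transformations with one another, whereas ours compares them with all selection procedures.

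\section{Variable selection model}\label{sec:model}

\subsection{Skewed and heteroscedastic response}

We observe $n$ independent copies of $(X,Y)$, with $X\in\{0,1\}^p$ and $Y>0$. The law of $X$ is known and satisfies
\begin{equation}\label{eq:design}
\pi_*\le P(X_j=1\mid X_{-j})\le 1-\pi_*,\qquad j=1,\ldots,p,
\end{equation}
for a constant $\pi_*\in(0,1/2]$. The predictors may be dependent. The response follows
\begin{equation}\label{eq:model}
Y=m(X)\,e^{\epsilon},\qquad \epsilon\mid X=x\ \sim\ F_x\in\cE_a .
\end{equation}
Here $\cE_a$ is a nonempty class of laws with unique median zero, so that $m(x)$ is the conditional median. The law $F_x$ may depend on all $p$ predictors in any way. The parameter $a\in\cA$ is unknown but is the same for all $x$. When $\cA$ has one element we say that the class is known and drop the subscript.

Fix an open interval $I\ni 0$, possibly unbounded, on which the moments of the response are finite. We assume that
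\begin{equation}\label{eq:moments}
\sup_{a\in\cA}\sup_{F\in\cE_a}\int e^{\eta t}\,dF(t)<\infty,\qquad E\{m(X)^\eta\}\le R(\eta),\qquad \eta\in I,
\end{equation}
where the function $R:I\to(0,\infty)$ is called the envelope. Heavy tails are allowed through the choice of $I$.

Let $x^{j,l}$ be $x$ with its $j$th coordinate set to $l$, and put $\Delta_j(x)=\log m(x^{j,1})-\log m(x^{j,0})$. The active predictors, and the predictors with effect at least $b>0$, are
\[
S=\{j:\Delta_j\not\equiv0\},\qquad S_b=\Big\{j:\ \min_x\Delta_j(x)\ge b\ \text{ or }\ \max_x\Delta_j(x)\le-b\Big\}.
\]
A possibly randomized rule $\hat S$ \emph{succeeds} if $S_b\subset\hat S\subset S$. It must not mask a strong predictor or select an inactive one, while the remaining predictors may go either way. If every active predictor is strong, success means that $\hat S=S$.

\subsection{Distance from a transform-both-sides model}

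Let $g_\eta(y)=(y^\eta-1)/\eta$ and $g_0(y)=\log y$. For a law $F$, define
\[
K_\eta(F)=\frac1\eta\log\int e^{\eta t}\,dF(t),\qquad K_0(F)=\int t\,dF(t).
\]
This is the logarithm of the power mean of $e^\epsilon$, and under \eqref{eq:model},
\begin{equation}\label{eq:tbs}
E\{g_\eta(Y)\mid X=x\}=g_\eta\{e^{K_\eta(F_x)}\,m(x)\}.
\end{equation}
Put
\[
\omega_a(\eta)=\sup_{F\in\cE_a}K_\eta(F)-\inf_{F\in\cE_a}K_\eta(F).
\]
By \eqref{eq:tbs}, $\omega_a(\eta)=0$ exactly when there is a constant $k>0$ such that, throughout the class,
\begin{equation}\label{eq:tbs2}
g_\eta(Y)=g_\eta\{k\,m(X)\}+e,\qquad E(e\mid X)=0 .
\end{equation}
This is a transform-both-sides model. Symmetry after transformation, as assumed by \citet{wang2016}, gives $k=1$. In general, $\omega_a(\eta)/2$ is the smallest uniform error, on the log scale, with which a constant multiple of the median approximates the power mean of order $\eta$.

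If $a$ is unknown, we assume that $\cA$ is compact and that $a\mapsto\omega_a(\eta)$ is continuous for each $\eta\in I$. This holds whenever $\cA$ is finite.

\section{Exact threshold for consistent variable selection}\label{sec:cons}

Define
\begin{equation}\label{eq:bstar}
b^*=\sup_{a,a'\in\cA}\ \inf_{\eta\in I}\ \{\omega_a(\eta)+\omega_{a'}(\eta)\}.
\end{equation}
For a known class, this is $b^*=2\inf_{\eta\in I}\omega(\eta)$.

The rule that attains $b^*$ does not estimate $m$. Let $w_{jl}(X)=1(X_j=l)/P(X_j=l\mid X_{-j})$, and let $\tilde Y_i$ be $Y_i$ winsorized to $[1/M_0,M_0]$. Compute the log ratio of weighted power means,
\[
\hat D_j(\eta)=\log\frac{\hat M_{j1}(\eta)}{\hat M_{j0}(\eta)},\qquad
\hat M_{jl}(\eta)=g_\eta^{-1}\left\{\frac{\sum_i w_{jl}(X_i)\,g_\eta(\tilde Y_i)}{\sum_i w_{jl}(X_i)}\right\},
\]
with $\hat D_j=0$ if either group is empty. For a finite set $I_0\subset I$ and a margin $\tau>0$, select
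\begin{equation}\label{eq:rule}
\hat S=\big\{j:\ \text{for every }a\in\cA\text{ there is }\eta\in I_0\text{ with }|\hat D_j(\eta)|>\omega_a(\eta)+\tau\big\}.
\end{equation}
For a known class a single power suffices.

\begin{theorem}\label{thm:1}
Assume the model of \S\ref{sec:model}, and fix $b>0$.

(i) If $b>b^*$, then for every envelope $R$ there are $I_0$, $\tau$, $M_0$ and $C$ such that the rule \eqref{eq:rule} fails with probability at most $Cp\,e^{-n/C}$ under every law satisfying \eqref{eq:design}--\eqref{eq:moments}. These quantities depend only on $b$, $\pi_*$, $R$, $I$ and the error classes. No sparsity is needed.

(ii) If $b<b^*$, there is an envelope $R$, depending only on $b$, $I$ and the error classes, with the following property. For every design \eqref{eq:design}, every $2\le s\le p$ and every
\begin{equation}\label{eq:nsmall}
n\le\tfrac12(1-\pi_*)^{-(s-1)/2},
\end{equation}
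every rule fails with probability at least $1/3$ under some law satisfying \eqref{eq:model}--\eqref{eq:moments} with $|S|\le s$. This remains true if it is known that $\log m(x)=\beta x_1+u(x_2,\ldots,x_s)$ for some function $u$ and some $\beta\in\{0,b\}$.
\end{theorem}

Condition \eqref{eq:nsmall} already holds when $s$ is a large enough multiple of $\log n$. A draw from a posterior distribution over subsets is a randomized rule. Hence, in the setting of (ii), no prior and no working likelihood can give the successful subsets an expected posterior probability above $2/3$ under every law. The difficulty is not one of identification, since $m$ is the conditional median.

\begin{corollary}\label{cor:1}
Suppose that the class is known and that $\inf_I\omega$ is attained at a point $\eta$ with $2\eta\in I$. Then one of the following holds.

(a) The class satisfies the transform-both-sides model \eqref{eq:tbs2} at this $\eta$. For every envelope there is a constant $C$ such that, for $\alpha\in(0,1/2)$ and $n\ge C\log(p/\alpha)$, some rule succeeds with probability at least $1-\alpha$ at $b=C\{\log(p/\alpha)/n\}^{1/2}$.

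(b) The threshold $b^*$ is positive, and the exponential lower bound of Theorem~\ref{thm:1}(ii) holds for every $b<b^*$.
\end{corollary}

The proofs are in the appendix, and the reason that powers appear can be described briefly. Suppose that the density of $\log m(X)$ is locally proportional to $e^{-\eta u}$. In that region the marginal law of $\log Y$ depends on the error law essentially only through $\int e^{\eta t}dF(t)$, so a change of error law can imitate any shift smaller than $\omega(\eta)$. If the local rate $\eta$ passes slowly through $I$, a shift can be imitated everywhere provided that it is smaller than every $\omega(\eta)$. Both hypotheses can use this freedom, which explains the two terms in \eqref{eq:bstar}.

\section{Accommodating log-linear medians and other responses}\label{sec:gen}

The lower bound of Theorem~\ref{thm:1} uses an irregular median function. Irregularity is not essential. Let $X$ be uniform on $\{0,1\}^p$, let $Z\sim N(0,I_p)$ be an observed vector of controls independent of $X$, and suppose that
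\begin{equation}\label{eq:linear}
\log Y=\beta_0+X^\T\beta+Z^\T\theta+\epsilon,\qquad \epsilon\mid X=x,Z=z\ \sim\ F_{x,z}\in\cE .
\end{equation}
The class $\cE$ is known and satisfies the first condition in \eqref{eq:moments}. At most $s$ coordinates of $(\beta,\theta)$ are nonzero, and the variance of the log median satisfies
\begin{equation}\label{eq:var}
\|\beta\|^2/4+\|\theta\|^2\le\kappa\log n
\end{equation}
for a constant $\kappa>0$. We select among the binary predictors, so that $S=\{j:\beta_j\ne0\}$ and $S_b=\{j:|\beta_j|\ge b\}$. The lower bound needs a nonparametric error class, in the following sense.

\medskip\noindent\textbf{Condition C.} The class $\cE$ is convex and its members have uniformly bounded densities. There are a distribution function $F_0\in\cE$, an open interval $J$, an integer $k_0$ and $\delta_0>0$ such that $F_0+\psi\in\cE$ for every smooth $\psi$ with compact support in $J$ whose derivatives of orders $0,\ldots,k_0$ are bounded by $\delta_0$.
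\medskip

An example is the class of all median zero densities lying between one half and twice the standard normal density.

\begin{theorem}\label{thm:2}
Let $\eta_\kappa=(2/\kappa)^{1/2}$, assume that $[-\eta_\kappa,\eta_\kappa]\subset I$, and put
\[
b^*_\kappa=2\min_{|\eta|\le\eta_\kappa}\omega(\eta).
\]
Fix $b>0$, and let $n\to\infty$ in the model \eqref{eq:linear}--\eqref{eq:var}.

(i) If $b>b^*_\kappa$ and $\log p=n^{o(1)}$, a rule based on one power transformation has maximal failure probability tending to zero, whatever $s$ is.

(ii) If $b<b^*_\kappa$, Condition C holds, $2\le s\le p^{1/3}$ and $s\log p/(n\log n)\to\infty$, every rule has maximal failure probability at least $1/2-o(1)$.
\end{theorem}

The growth conditions of both parts hold, for instance, when $s=\lceil n\log n\rceil$ and $p=n^4$. The bound $\eta_\kappa$ is the familiar boundary for the law of large numbers for sums of random exponentials \citep{benarous2005}. Thus the threshold is set by those powers whose means can be estimated. In contrast, when $s\log p=o(n)$, penalized median regression is consistent under the usual density conditions \citep{belloni2011}, and every fixed effect can be selected.

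Powers arise in Theorems~\ref{thm:1} and~\ref{thm:2} because the permitted error laws are the same at every level of the median. Without this invariance, general transformations take their place. Let $\cF$ be any family of response laws dominated by a $\sigma$-finite measure, and let $T:\cF\to\bR$ be any bounded measure of centre. Define
\[
d=\inf_{g,h}\ \sup_{P\in\cF}\Big|T(P)-h\Big(\int g\,dP\Big)\Big|,
\]
where $g$ is bounded and measurable and $h$ is nondecreasing and Lipschitz. Assume \eqref{eq:design}, and let $Y\mid X=x$ have any law $P_x\in\cF$. Define $S_b$ as before, now with $\Delta_j(x)=T(P_{x^{j,1}})-T(P_{x^{j,0}})$. A \emph{sign rule} assigns a sign to each predictor, and it succeeds if the sign is correct for every $j\in S_b$.

\begin{theorem}\label{thm:3}
If $b>2d$, a sign rule based on one transformation fails with probability at most $p\,e^{-n/C}$, where $C$ depends only on $b$, $\pi_*$, $\cF$ and $T$. If $0<b<2d$, $2\le s\le p$ and \eqref{eq:nsmall} holds, every sign rule fails with probability at least $1/3$ under some law for which $P_x$ depends on at most $s$ predictors.
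\end{theorem}

Hence the signs of arbitrarily small effects can be recovered without an exponential sample size exactly when $T$ is a uniform limit of monotone Lipschitz functions of transformed means. The proof applies the classical duality between tests and convex hulls \citep{kraft1955}.

\section{Examples}\label{sec:ex}

\noindent\textbf{Skewness or heteroscedasticity alone.} If the law of $\epsilon$ is unknown and skewed but does not depend on $x$, each $\cE_a$ is a single law and $b^*=0$. If $\epsilon$ is symmetric with an arbitrarily varying scale, then $\omega(0)=0$ and again $b^*=0$.

\medskip\noindent\textbf{A skewed shape with varying scale.} Let $\cE$ consist of the laws of $\sigma W$, $0<\sigma\le1$, where $W$ has unique median zero and $E(W)\ne0$. Suppose that $\Lambda(\eta)=\log E(e^{\eta W})$ is finite on $I$ and has a second zero $\eta^*\ne0$ there. Then the best power is $\eta^*$, and
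\begin{equation}\label{eq:scale}
b^*=2\,|\min\Lambda|\,/\,|\eta^*|>0 .
\end{equation}
To see this, note that $\omega(\eta)$ is the range of $\Lambda$ between $0$ and $\eta$, divided by $|\eta|$. By reflection we may take $E(W)<0$, so that $\Lambda$ has its minimum at some $\eta_1\in(0,\eta^*)$. For $\eta<0$, convexity gives $\omega(\eta)\ge|E(W)|=\omega(0)$. On $(0,\eta^*]$ the function $-\min_{[0,\eta]}\Lambda$ is concave and starts at zero, so $\omega$ is nonincreasing. For $\eta>\eta^*$,
\[
\omega(\eta)=\frac{\Lambda(\eta)-\Lambda(\eta_1)}{\eta-\eta_1}\Big(1-\frac{\eta_1}{\eta}\Big)
\]
is a product of positive increasing factors. This proves \eqref{eq:scale}.

For Weibull costs whose shape parameter varies with the predictors over $[1,\infty)$, we have $\Lambda(\eta)=\log\Gamma(1+\eta)-\eta\log\log2$ on $I=(-1,\infty)$. Table~\ref{tab:1} gives the resulting values. A predictor that raises the median by at least $11\%$ can be selected from $O(\log p)$ observations. One that raises it by $10\%$ is subject to the exponential lower bound.

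\begin{table}[ht]
\centering
\caption{The effect size $2\omega(\eta)$ above which a given power succeeds, for Weibull response with shape at least one.}\label{tab:1}
\smallskip
\begin{tabular}{l|ccc}
\hline
Transformation & None, $\eta=1$ & Logarithm, $\eta=0$ & Optimal, $\eta\approx0.29$\\ \hline
Effect on log median & 0.76 & 0.42 & 0.099\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{An unknown power.} Let $a\in[a_1,a_2]\subset(0,2)$, fix $r\in(0,1)$, and take $I=\bR$. Suppose that $Y^a=m(X)^a(1+\xi)$, where $|\xi|\le r$, and the conditional law of $\xi$ is symmetric with unique median zero but otherwise arbitrary. This keeps the assumption of symmetry after transformation and lets the transformed errors be heteroscedastic. Since $(1+t)^q+(1-t)^q$ is monotone in $t\in[0,r]$ for every $q$,
\[
\omega_a(\eta)=\left|\frac1\eta\log\frac{(1+r)^{\eta/a}+(1-r)^{\eta/a}}2\right| .
\]
The expression inside the absolute value is continuous and strictly increasing in $\eta$, and it vanishes at $\eta=a$. Hence $b^*=0$ if the power is known, whereas $b^*>0$ as soon as $a_1<a_2$. In this model no prior on the power, and no estimator of it, can make up for not knowing it.

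\section{Discussion}

When the median function cannot be estimated, an assumption about multiplicative errors lowers the selection threshold only to the extent that it ties the median to a power mean. This gives a reason for the transform-both-sides model that does not rest on normality or on computational convenience. The proofs use the median only to identify $m$, so the same formulas hold for any other quantile.

The results have limits. The candidate predictors are binary and their law is known. The lower bounds concern the worst case, the envelope in Theorem~\ref{thm:1}(ii) depends on $b$, and we do not settle what happens exactly at the thresholds. They do not apply to the parametric model of \citet{wang2016} with $p\le n$. Theorem~\ref{thm:2} leaves open the range in which $s\log p$ lies between $n$ and $n\log n$. Finally, the rules that attain the thresholds are not Bayesian, and we have not constructed a prior whose posterior attains them.

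\newpage
\appendix

\section*{A lemma on hiding a shift}

For a law $G$, write $\bar G(t)=G\{(t,\infty)\}$ and $\hat G(\eta)=\int e^{\eta t}dG(t)$. Let $\cG$ be a class of laws with $\sup_{G\in\cG}\hat G(\eta)<\infty$ for each $\eta\in I$, and fix $c>0$. For $G,G'\in\cG$, put $\varphi_{G,G'}(t)=\bar G(t)-\bar G'(t-c)$. Markov's inequality, applied to each tail, shows that for every compact $\mathcal K\subset I$ there are $C,\delta>0$ such that
\begin{equation}\label{eq:tail}
e^{\eta t}\,|\varphi_{G,G'}(t)|\le Ce^{-\delta|t|}\qquad(\eta\in \mathcal K,\ t\in\bR,\ G,G'\in\cG).
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:L}
L_\eta(G,G'):=\int e^{\eta t}\varphi_{G,G'}(t)\,dt=\frac{\hat G(\eta)-e^{\eta c}\hat G'(\eta)}{\eta},
\end{equation}
with the right side extended by continuity to $\eta=0$. For every $\eta\in I$, $L_\eta(G,G')$ has the same sign as $K_\eta(G)-K_\eta(G')-c$.

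\begin{lemma}\label{lem:1}
Suppose that for every $\eta\in I$ there are $G^+,G^-\in\cG$ with $K_\eta(G^+)-K_\eta(G^-)>c$. Then there is a random triple $(U,G,G')$, where $E(e^{\eta U})<\infty$ for all $\eta\in I$ and $(G,G')$ takes countably many values in $\cG^2$, such that
\[
U+\epsilon\ \overset{d}{=}\ U+\epsilon'+c
\]
whenever $\epsilon\sim G$ and $\epsilon'\sim G'$ conditionally on $(U,G,G')$.
\end{lemma}

\noindent\emph{Proof. Step 1: stochastic dominance.} A pair with $L_\eta>0$ at one point has $L_\eta>0$ near that point. So there are a countable, locally finite, smooth partition of unity $(\chi_k)$ on $I$ and pairs $(G_k^+,G_k^-)$ with $L_\eta(G_k^+,G_k^-)>0$ on the support of $\chi_k$. Write $\varphi_k=\varphi_{G_k^+,G_k^-}$. The function
\[
H_0(\eta)=\int e^{\eta t}\sum_k\chi_k(\eta)\varphi_k(t)\,dt
\]
is continuous and positive on $I$.

Let $\lambda:\bR\to I$ be a continuous increasing bijection, to be chosen below, and let $V'=\lambda$. Since $\lambda$ is onto the open interval $I\ni0$, the integral $\int e^{\eta u-V(u)}du$ is finite for every $\eta\in I$. Normalize $V$ so that $e^{-V}$ is a density. Draw $U_1$ from it, and draw $N$ with $P(N=k\mid U_1)=\chi_k\{\lambda(U_1)\}$. Given $(U_1,N)$, let $\epsilon^\pm\sim G_N^\pm$. Then
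\[
P(U_1+\epsilon^+>y)-P(U_1+\epsilon^-+c>y)=e^{-V(y)}H(y),
\]
where
\[
H(y)=\int e^{V(y)-V(y-t)}\sum_k\chi_k\{\lambda(y-t)\}\,\varphi_k(t)\,dt .
\]

Fix a compact $\mathcal K\subset I$, and suppose that $\eta=\lambda(y)\in \mathcal K$. Convexity gives $V(y)-V(y-t)\le\eta t$. By \eqref{eq:tail}, there is therefore a $B_{\mathcal K}>0$ such that the region $|t|>B_{\mathcal K}$ contributes at most $\min_{\mathcal K}H_0/4$ in absolute value to each of $H(y)$ and $H_0(\eta)$. Suppose also that
\begin{equation}\label{eq:slow}
|\lambda(y-t)-\eta|\le\delta_{\mathcal K}\qquad(|t|\le B_{\mathcal K}).
\end{equation}
Then $|V(y)-V(y-t)-\eta t|\le\delta_{\mathcal K}B_{\mathcal K}$ in this range. Only finitely many $\chi_k$ are nonzero near $\mathcal K$, and they are uniformly continuous there. For small enough $\delta_{\mathcal K}$, the contributions of $|t|\le B_{\mathcal K}$ to $H(y)$ and $H_0(\eta)$ thus differ by at most $\min_{\mathcal K}H_0/4$, and so $H(y)>0$. Neither $B_{\mathcal K}$ nor $\delta_{\mathcal K}$ depends on $\lambda$.

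It remains to choose $\lambda$. Write $I$ as a union of consecutive compact intervals $\mathcal K_i$, $i\in\mathbb Z$, with constants $B_i$ and $\delta_i$. Let $\lambda$ map consecutive intervals $[u_i,u_{i+1}]$ linearly onto $\mathcal K_i$. Take each length $u_{i+1}-u_i$ to be at least $\max(1,B_{i-1},B_i,B_{i+1})$, and so large that the slope is at most $\min_{|j-i|\le1}\delta_j/B_j$. If $y\in[u_i,u_{i+1}]$, then $[y-B_i,y+B_i]\subset[u_{i-1},u_{i+2}]$, where the slope is at most $\delta_i/B_i$. So \eqref{eq:slow} holds, and $H>0$ everywhere.

\emph{Step 2: equality in distribution.} Let $A^+$, $A^-$ and $A$ be the laws of $U_1+\epsilon^+$, $U_1+\epsilon^-$ and $U_1+\epsilon^-+c$. Their transforms are finite on $I$. The functions
\[
f_1=\bar A-\bar A^-,\qquad f_2=\bar A^+-\bar A
\]
are nonnegative, the second by Step 1, and $\mu=\int(f_1+f_2)$ lies in $[c,\infty)$. Independently of everything else, draw $(U_2,N_2)\in\bR\times\{1,2\}$ with joint density $f_j(u)/\mu$ at $(u,j)$. Put $U=U_1+U_2$ and $G'=G_N^-$. Put $G=G_N^+$ if $N_2=1$, and $G=G_N^-$ if $N_2=2$.

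Computing the transforms of $f_1$ and $f_2$ as in \eqref{eq:L}, we find for $\eta\in I\setminus\{0\}$ that $E(e^{\eta U_2})=(\hat A^+-\hat A^-)/(\eta\mu)<\infty$, and that
\[
E\{e^{\eta(U+\epsilon)}\}=\frac{(\hat A-\hat A^-)\hat A^++(\hat A^+-\hat A)\hat A^-}{\eta\mu}
=\frac{(\hat A^+-\hat A^-)\hat A}{\eta\mu}=E\{e^{\eta(U+\epsilon'+c)}\}.
\]
The moment generating functions agree near zero, so the laws are equal. \qed

\section*{Proofs of Theorem~\ref{thm:1} and Corollary~\ref{cor:1}}

\noindent\emph{Part (i).} Choose $\tau>0$ with $b^*<b-2\tau$. The open sets $\{(a,a'):\omega_a(\eta)+\omega_{a'}(\eta)<b-2\tau\}$, $\eta\in I$, cover the compact space $\cA^2$. Let $I_0$ index a finite subcover.

Put $M_{jl}(\eta)=g_\eta^{-1}[E\{w_{jl}(X)g_\eta(Y)\}]$ and $D_j=\log(M_{j1}/M_{j0})$. By \eqref{eq:tbs}, $\log M_{jl}(\eta)$ is $K_\eta$ of the law of
\[
V_l=\log m(X^{j,l})+K_\eta(F_{X^{j,l}}).
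\]
If the true parameter is $a_0$, then $|V_1-V_0-\Delta_j(X)|\le\omega_{a_0}(\eta)$. Since $K_\eta$ is monotone and commutes with shifts,
\begin{equation}\label{eq:D}
|D_j(\eta)|\le\omega_{a_0}(\eta)\quad(j\notin S),\qquad |D_j(\eta)|\ge b-\omega_{a_0}(\eta)\quad(j\in S_b).
\end{equation}

The weights have mean one and are at most $1/\pi_*$. By \eqref{eq:moments}, $E(Y^\eta)$ is uniformly bounded for each $\eta\in I$. Hence $\log M_{jl}$ is bounded above at each positive power and below at each negative power. Being monotone in the power, it lies in a fixed compact interval for $\eta\in I_0$. The map $\log g_\eta^{-1}$ is Lipschitz on a neighbourhood of the corresponding values.

Since $I$ is open, $g_\eta(Y)$ has a uniformly bounded moment of some order greater than one. So the bias from winsorizing tends to zero uniformly as $M_0\to\infty$. Fix a large $M_0$, and apply Hoeffding's inequality to the numerator and denominator in $\hat M_{jl}$. With probability at least $1-Cp\,e^{-n/C}$, we get $|\hat D_j(\eta)-D_j(\eta)|\le\tau$ for all $j$ and all $\eta\in I_0$.

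On this event, a predictor $j\notin S$ violates the condition in \eqref{eq:rule} at $a=a_0$. If $j\in S_b$, then for each $a$ there is $\eta\in I_0$ with $|\hat D_j(\eta)|\ge b-\omega_{a_0}(\eta)-\tau>\omega_a(\eta)+\tau$, so $j$ is selected.

\medskip\noindent\emph{Part (ii).} There are $a,a'$ with $\omega_a(\eta)+\omega_{a'}(\eta)>b$ for all $\eta\in I$. Since $K_\eta$ is additive under convolution, Lemma~\ref{lem:1} applies with $c=b$ to $\cG=\{F*Q:F\in\cE_a,\,Q\in\cE_{a'}\}$. Write the resulting random laws as $G=F*Q$ and $G'=F'*Q'$. Conditionally on $U$ and these laws, draw independent $\xi\sim F$, $\xi'\sim F'$, $\zeta\sim Q$ and $\zeta'\sim Q'$. Then
\begin{equation}\label{eq:match}
U+\xi+\zeta\ \overset{d}{=}\ U+\xi'+\zeta'+b .
\end{equation}
Call each value of $(x_2,\ldots,x_s)$ a cell, and attach an independent copy of these random objects to every cell. Define two priors on the conditional law of $Y$ as follows.
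\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline
Prior & Class & $\log m(x)$ & $F_x$ if $x_1=0$ & $F_x$ if $x_1=1$\\ \hline
$\Pi_0$ & $\cE_a$ & $U+\zeta$ & $F'$ & $F$\\
$\Pi_1$ & $\cE_{a'}$ & $U+\xi'+bx_1$ & $Q$ & $Q'$\\ \hline
\end{tabular}
\end{center}
Under $\Pi_0$ we have $1\notin S$, and under $\Pi_1$ we have $1\in S_b$. Under both, $|S|\le s$.

Condition on the predictors, and suppose that the $n$ observations lie in distinct cells. Under either prior mixture the responses are then independent. If $x_1=0$, the log response has the law of $U+\xi'+\zeta$ under both. If $x_1=1$, its two laws are the two sides of \eqref{eq:match}. The conditional laws of the data therefore coincide. By \eqref{eq:design}, every cell has probability at most $(1-\pi_*)^{s-1}$. So by \eqref{eq:nsmall}, a cell is repeated with probability at most $1/8$, and the two mixtures are within $1/8$ in total variation.

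We now construct the envelope. Under either prior, the prior mean of $E\{m(X)^\eta\}$ is at most
\[
R_0(\eta)=\max(1,e^{\eta b})\,E(e^{\eta U})\sup_{F\in\cE_a\cup\cE_{a'}}\hat F(\eta)<\infty .
\]
Let the intervals $[l_i,r_i]$, $i\ge1$, increase to $I$, and put $R_i=10\cdot2^i\{R_0(l_i)+R_0(r_i)\}$. By Markov's inequality, with prior probability at least $9/10$ we have $E\{m(X)^{l_i}+m(X)^{r_i}\}\le R_i$ for all $i$. On this event \eqref{eq:moments} holds with $R(\eta)=R_i$, where $i$ is the first index with $\eta\in[l_i,r_i]$.

For any rule, the two prior averages of the failure probability sum to at least $7/8$. The laws that violate the envelope contribute at most $1/5$ to this sum. Hence some permitted law has failure probability at least $(7/8-1/5)/2>1/3$. \qed

\medskip\noindent\emph{Corollary~\ref{cor:1}.} If $\omega(\eta)>0$, then (b) follows from part (ii). If $\omega(\eta)=0$, then \eqref{eq:tbs2} holds. Since $2\eta\in I$, the variables $w_{jl}(X)g_\eta(Y)$ have uniformly bounded variance. Split the sample into $\lceil8\log(2p/\alpha)\rceil$ blocks of equal size, and estimate each mean by the median of the block averages. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\alpha$ all $2p$ estimates are within $C'\{\log(p/\alpha)/n\}^{1/2}$ of their targets. For $n\ge C\log(p/\alpha)$, the Lipschitz property above gives a bound of the same order for every $D_j(\eta)$. By \eqref{eq:D}, selecting the predictors whose estimate exceeds $b/2$ in absolute value then succeeds. \qed

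\section*{Proof of Theorem~\ref{thm:2}}

The second derivatives of $\log\hat F$, $F\in\cE$, are uniformly bounded on compact subsets of $I$. Since $K_\eta(F)=\int_0^1(\log\hat F)'(t\eta)\,dt$, the function $\omega$ is continuous.

\medskip\noindent\emph{Part (i).} Choose $\eta$ with $0<|\eta|<\eta_\kappa$ and $2\omega(\eta)<b$. Choose $\delta\in(0,1)$ such that $(1+\delta)\eta\in I$ and $\rho=(1+\delta)\kappa\eta^2/2<1$. Put $W_{jl}=1(X_j=l)Y^\eta$ and $D_j=\eta^{-1}\log\{E(W_{j1})/E(W_{j0})\}$. As in \eqref{eq:D}, $|D_j-\beta_j|\le\omega(\eta)$.

Let $\Lambda$ be the cumulant generating function of the log median given $X_j=l$. A tilted binary variable has variance at most $1/4$, so \eqref{eq:var} gives $\Lambda''\le\kappa\log n$. The function $t\mapsto t^2\kappa\log n/2-\Lambda(t)$ is therefore convex and vanishes at zero. It follows that
\[
\Lambda\{(1+\delta)\eta\}-(1+\delta)\Lambda(\eta)\le\rho\delta\log n .
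\]
The error transforms at $\eta$ and $(1+\delta)\eta$ are bounded above and away from zero. Hence
\[
E(W_{jl}^{1+\delta})\le Cn^{\rho\delta}\{E(W_{jl})\}^{1+\delta}.
\]

Split the sample into $\lceil16\log(np)\rceil$ blocks of size $n'=n^{1-o(1)}$. For independent centred variables and $1\le r\le2$, \citet{vonbahr1965} show that $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$. So a block average $\bar W$ satisfies
\[
E\,|\bar W/E(W_{jl})-1|^{1+\delta}\le C(n^\rho/n')^\delta\to0 .
\]
For any fixed tolerance and large $n$, Hoeffding's inequality shows that the median of the block averages has relative error within that tolerance except with probability $(np)^{-2}$. Thus all the $D_j$ are estimated uniformly consistently. Since $\omega(\eta)<b/2<b-\omega(\eta)$, thresholding the absolute estimates at $b/2$ succeeds with probability tending to one.

\medskip\noindent\emph{Part (ii), Step 1: hiding a shift behind a Gaussian index.} Put $c=b/2$ and $v=\kappa\log n-b^2/4$, and let $\gamma$ be the $N(0,v)$ density. Choose $\eta_\kappa<\eta_1<\eta_2<\eta_3$ such that $[-\eta_3,\eta_3]\subset I$ and $\omega>c$ on this interval. Take a finite smooth partition of unity on it and pairs $(F_k^+,F_k^-)$ in $\cE$, as in Lemma~\ref{lem:1}. By convexity, $F^\pm_\eta=\sum_k\chi_k(\eta)F_k^\pm$ belongs to $\cE$. Moreover
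\[
L_\eta(F_\eta^+,F_\eta^-)>0>L_\eta(F_0,F_0).
\]
Since $L_\eta$ is affine in the pair, there is a smooth function $\alpha:[-\eta_3,\eta_3]\to(0,1)$ such that
\[
G_\eta=\alpha(\eta)F_\eta^++\{1-\alpha(\eta)\}F_0,\qquad G'_\eta=\alpha(\eta)F_\eta^-+\{1-\alpha(\eta)\}F_0
\]
satisfy $L_\eta(G_\eta,G'_\eta)=0$. Redefine these families on all of $\bR$ by composing with a smooth map into $[-\eta_3,\eta_3]$ that has bounded derivatives and is the identity on $[-\eta_2,\eta_2]$. Then $\varphi(\eta,t)=\varphi_{G_\eta,G'_\eta}(t)$ is a finite combination of functions satisfying \eqref{eq:tail}. Its coefficients and all their derivatives are bounded functions of $\eta$.

Let $U\sim N(0,v)$ and, given $U$, let $\epsilon\sim G_{U/v}$ and $\epsilon'\sim G'_{U/v}$. Then
\begin{equation}\label{eq:resid}
P(U+\epsilon>y)-P(U+\epsilon'+c>y)=\gamma(y)\,r_v(y/v),
\end{equation}
where
\[
r_v(\eta)=\int e^{\eta t-t^2/(2v)}\varphi(\eta-t/v,t)\,dt .
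\]
By \eqref{eq:tail}, $r_v(\eta)\to L_\eta(G_\eta,G'_\eta)=0$ uniformly on $[-\eta_2,\eta_2]$ as $v\to\infty$, and each derivative of $r_v$ stays bounded there.

We remove this remainder using Condition C. Let $\psi$ be a smooth probability density with compact support in $J$. Then $(\gamma*\psi)(y)=\gamma(y)\psi_v(y/v)$, where $\psi_v(\eta)=\int e^{\eta t-t^2/(2v)}\psi(t)dt$. On $[-\eta_2,\eta_2]$, $\psi_v$ is bounded away from zero and has bounded derivatives. Let $\chi$ be a smooth function that equals one on $[-\eta_1,\eta_1]$ and is supported in $(-\eta_2,\eta_2)$, and put
\[
q(y)=(\chi r_v/\psi_v)(y/v).
\]
Then $q$ and each of its derivatives tend to zero uniformly. Given $U=u$, replace the distribution function of $\epsilon$ by
\[
\tilde G_u(t)=G_{u/v}(t)+\psi(t)\,q(u+t).
\]
The weight of $F_0$ in $G_{u/v}$ is bounded away from zero. So for large $n$, Condition C gives $\tilde G_u\in\cE$ for all $u$. The replacement lowers $P(U+\epsilon>y)$ by $(\gamma*\psi)(y)q(y)$, which equals \eqref{eq:resid} for $|y|\le\eta_1v$.

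The laws of $U+\epsilon$ and $U+\epsilon'+c$ now agree on $[-\eta_1v,\eta_1v]$. By Markov's inequality with exponents $\pm\eta_1$, each has mass $O(e^{-\eta_1^2v/2})$ outside this interval. This is $o(1/n)$, because $\eta_1^2\kappa/2>1$. Their total variation distance is therefore $o(1/n)$.

\medskip\noindent\emph{Step 2: the two hypotheses.} Let $\theta$ equal $\{v/(s-1)\}^{1/2}$ on a uniformly chosen set of $s-1$ coordinates and zero elsewhere. For each $\theta$, $U=Z^\T\theta$ has law $N(0,v)$. Define two hypotheses as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
 & Log median & Error law if $x_1=0$ & Error law if $x_1=1$\\ \hline
Null & $U$ & $G'_{U/v}$ & $\tilde G_U$\\
Alternative & $U-c+bx_1$ & $\tilde G_U$ & $G'_{U/v}$\\ \hline
\end{tabular}
\end{center}
Both satisfy \eqref{eq:linear}, \eqref{eq:var} and the sparsity bound. Under each hypothesis the law of $(X,Y)$ does not depend on $\theta$. By Step 1, these two laws are within $o(1/n)$ in total variation.

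\medskip\noindent\emph{Step 3: the controls do not help.} We use a standard second moment argument for sparse priors \citep[see, for example,][]{verzelen2012}. Fix either hypothesis. Let $P_\theta$ be the law of one observation, and let $P_0$ have the same law of $(X,Y)$ with $Z$ independent of it. Writing $y$ for the log response and $f$ for its conditional densities, we have $dP_\theta/dP_0=f(y\mid x_1,z^\T\theta)/f(y\mid x_1)$.

Let $\ell_\theta$ equal this ratio if $|y|\le\eta_1v+c$, and one otherwise. It has conditional mean one given $(X,Y)$ under $P_0$. It thus defines a law $\tilde P_\theta$, which is within $o(1/n)$ of $P_\theta$ in total variation. If $M$ bounds the error densities, then
\[
\mathrm{var}_0(\ell_\theta)\le\max_{x_1}\int_{|y|\le\eta_1v+c}\int\frac{f(y\mid x_1,u)^2}{f(y\mid x_1)}\,\gamma(u)\,du\,dy\le2M(\eta_1v+c)\le C\log n .
\]
If the supports of $\theta$ and $\theta'$ share $k$ coordinates, then $Z^\T\theta$ and $Z^\T\theta'$ have correlation $k/(s-1)$. Expanding in Hermite polynomials, conditionally on $(X,Y)$, gives
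\[
E_0(\ell_\theta\ell_{\theta'})\le1+\frac{k}{s-1}\,C\log n .
\]
For independent $\theta$ and $\theta'$, $k$ is hypergeometric. Its moment generating function is at most that of the binomial law with the same number of draws and the same mean \citep{hoeffding1963}. The second moment under $P_0^n$ of the mixture likelihood ratio is therefore at most
\[
E\exp\Big(\frac{Ckn\log n}{s-1}\Big)\le\exp\Big\{\frac{s^2}{p}\exp\Big(\frac{Cn\log n}{s-1}\Big)\Big\}\le\exp\{p^{-1/3+o(1)}\}\to1 .
\]
So the mixture of the $\tilde P_\theta^n$, and hence the mixture of the $P_\theta^n$, is within $o(1)$ of $P_0^n$ in total variation. By Step 2, the two versions of $P_0^n$ are within $o(1)$ of each other. The null has $1\notin S$ and the alternative has $1\in S_b$, so the two average failure probabilities sum to at least $1-o(1)$. \qed

\section*{Proof of Theorem~\ref{thm:3}}

Write $Pg=\int g\,dP$. If $b>2d$, choose $g$ and $h$ with approximation error $d'<b/2$, and let $L>0$ be a Lipschitz constant of $h$. Then $T(Q)-T(P)\ge b$ implies $Qg-Pg\ge(b-2d')/L$. For $j\in S_b$, the bounded variable $\{w_{j1}(X)-w_{j0}(X)\}g(Y)$ thus has a mean of the correct sign, bounded away from zero. Report the sign of its sample average. Hoeffding's inequality and a union bound give the first claim.

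Now let $b<2d$, and consider the subset $\mathcal D=\{Q-P:\ P,Q\in\cF,\ T(Q)-T(P)\ge b\}$ of $L^1$. It is nonempty, since otherwise a constant $h$ would give $d\le b/2$. We claim that zero lies in its closed convex hull. If not, the Hahn--Banach theorem gives a bounded $g$ and $\delta>0$ such that $Qg-Pg\ge\delta$ whenever $T(Q)-T(P)\ge b$. Put $L=(\sup T-\inf T)/\delta$ and
\[
h(u)=\sup_{Q\in\cF}\{T(Q)-L(Qg-u)_+\}-b/2 .
\]
This function is nondecreasing and Lipschitz, and taking $Q=P$ gives $h(Pg)\ge T(P)-b/2$. For any $Q$, either $T(Q)<T(P)+b$, or else $Qg-Pg\ge\delta$ and $T(Q)-L\delta\le T(P)$. Hence $h(Pg)\le T(P)+b/2$. This gives $d\le b/2$, a contradiction, and proves the claim.

So there are finitely many pairs with $T(Q_k)-T(P_k)\ge b$, and probabilities $\lambda_k$, such that $\sum\lambda_kP_k$ and $\sum\lambda_kQ_k$ are within $1/(10n)$ in total variation. Draw an index $k$ with probability $\lambda_k$, independently for each cell $(x_2,\ldots,x_s)$. Under the first prior, use $P_k$ when $x_1=0$ and $Q_k$ when $x_1=1$. Under the second, interchange them. Predictor 1 lies in $S_b$ under both priors, with opposite signs. As in the proof of Theorem~\ref{thm:1}(ii), the two mixtures are within $1/8+1/10$ in total variation. Every sign rule therefore fails with probability at least $(1-1/8-1/10)/2>1/3$ under some permitted law. \qed

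\end{document}
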